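# Limits of multishift methods for families of nonsymmetric shifted systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many products with $A$ and $A^{\mathrm T}$ are needed to solve

$$(A+\tau I)x^\tau=b$$

to relative residual $\varepsilon$ for $m$ real values of $\tau$. When a shift is added to $A^{\mathrm T}A$, the multishift CGLS method handles all shifts for the price of one. We prove that in the worst case there is no such saving when the shift is added to $A$. Write $L=\ln(1/\varepsilon)$, and consider real matrices of unrestricted order for which each $A+\tau I$ has condition number at most $\kappa$. Every method, randomized or not, needs $(1-o(1))\,m\kappa L$ products as $\kappa\to\infty$ and $\varepsilon\to0$, provided that the ratio of the largest to the smallest distance between the shifts is $o(\kappa L)$. This equals the bound for $m$ separate CGLS runs, including the leading constant.

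We also determine the effect of near symmetry. Let $\|A\|\le1$ and $\|(A+\tau I)^{-1}\|\le\kappa$, and let the skew-symmetric part of $A$ have norm at most $\mu$. For $48/\kappa\le\mu\le1$ and $\varepsilon\le10^{-3}$, the hardest set of at most $m$ shifts in $[-1,1]$ costs of the order of $\min\{m,\mu\kappa L\}\,\kappa L$ products in exact arithmetic.

**Key words:** shifted systems, CGLS, iterative methods, lower bounds, matrix-vector complexity

## 1 Introduction

Many computations require the solutions of

$$(A+\tau I)x^\tau=b \tag{1}$$

for one right-hand side and several values of $\tau$. The Krylov subspaces generated by $A+\tau I$ and $b$ do not depend on $\tau$. For this reason methods such as QMR, GMRES and BiCGstab have *multishift* versions, in which the systems share their matrix-vector products [6, 7, 11]. For nonsymmetric $A$, however, a small condition number does not guarantee that these Krylov subspaces contain good approximations [12].

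The conjugate gradient method for least squares problems (CGLS) [10] does have such a guarantee. It also has a multishift version [8], which solves

$$(A^{\mathrm T}A+\sigma I)x^\sigma=A^{\mathrm T}b \tag{2}$$

for any number of values $\sigma\ge0$ with the products of a single run. Van den Eshof and Sleijpen [5] start from (1), turn to (2), and give an implementation designed to be as accurate as separate runs.

It is natural to ask whether this combination of guaranteed convergence and shared products can be carried back from (2) to (1). The two problems are special cases of

$$(A_\tau^{\mathrm T}A_\tau+\sigma I)x^{\tau,\sigma}=A_\tau^{\mathrm T}b,\qquad A_\tau\equiv A+\tau I. \tag{3}$$

We call $\tau$ an *inner* shift and $\sigma$ an *outer* shift. The method of [5] covers all outer shifts at once, but it has to be run again for each inner shift. Jegerlehner [11, Section 3] already noted the obstacle: the normal equations for different $\tau$ are in general not shifts of one another. This rules out the usual derivation of a multishift method. It does not rule out other ways of sharing products.

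We show that, in the worst case and for shifts that are not too crowded, every method needs asymptotically as many products as one run per inner shift. The best lower bounds for (1) that we know from the literature are those for a single system [13, 4, 15]. Our bound is larger by a factor equal to the number of shifts, and its leading constant is exact. The proof is a construction. We build a matrix that converts the $m$ shifts into $m$ independent right-hand sides and passes these to a subsystem on which the shifts have no effect.

For symmetric $A$ the products can be shared, so some asymmetry is needed. Our construction requires only a skew-symmetric part of the size of the diameter of the set of shifts. In the opposite direction, we give a CGLS-type method for (1) that shares its products among shifts whose distances are large compared with both the skew-symmetric part and the lower bound on the singular values.

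Section 2 recalls the known bounds for a single run, and Section 3 defines the methods under consideration. Section 4 contains an auxiliary bound for several right-hand sides. The hard family is constructed in Section 5 and the main theorem follows in Section 6. Nearly symmetric matrices are treated in Section 7.

## 2 Conjugate gradient methods and their cost

All norms are Euclidean, and $\operatorname{cond}(B)\equiv\|B\|\|B^{-1}\|$. Throughout, $\varepsilon\in(0,1)$ is a tolerance and $L\equiv\ln(1/\varepsilon)$.

Suppose that $\operatorname{cond}(B)\le\kappa$. Then $\operatorname{cond}(B^*B+\sigma I)\le\kappa^2$ for all $\sigma\ge0$. By the Chebyshev bound, e.g., [9, Section 3.1], $j$ conjugate gradient steps reduce the energy norm of the error by at least the factor

$$2\Big(\frac{\kappa-1}{\kappa+1}\Big)^j\le2e^{-2j/\kappa}.$$

These steps take $2j$ products, which gives the following standard result.

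**Proposition 2.1** *Let $B$ be a real or complex square matrix with $\operatorname{cond}(B)\le\kappa$. In exact arithmetic, the multishift CGLS method solves $(B^*B+\sigma I)x=B^*b$ for all required $\sigma\ge0$, with relative error at most $\varepsilon$ in the energy norm, using at most $\kappa\ln(2/\varepsilon)+2$ products with $B$ or $B^*$. For $\sigma=0$ the error criterion is $\|b-Bx\|\le\varepsilon\|b\|$.*

For deterministic methods it has long been known that this order cannot be improved, see [13]. Randomization does not help either.

**Proposition 2.2 (Dereziński, Epperly and Meyer [4, Theorem 1.1])** *Fix $\eta>0$. No randomized method can, for all $\kappa$, $\varepsilon$ and all systems with condition number at most $\kappa$, reach relative residual $\varepsilon$ with probability at least $5/6$ using fewer than $\frac{1-\eta}4\kappa L$ products with the matrix and its transpose.*

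Shamir [15] gives a short proof of a bound of this order. We do not use these lower bounds below.

## 3 An abstract formulation of multishift methods

Let $\mathcal T=\{\tau_1<\dots<\tau_m\}$ be a set of real shifts. A *method* is given $b$, $\mathcal T$, $\varepsilon$ and the parameters of a class of real square matrices. It learns about $A$ only through products $Av$ or $A^{\mathrm T}v$ with real vectors $v$. Each $v$, and the final output, may be any measurable function of the earlier results and of random numbers. Arithmetic is exact, storage is unlimited, and only the products are counted.

The method *solves* (1) on the class if, for each $A$ in the class and each $b$, with probability at least $1/2$ its output satisfies

$$\|b-(A+\tau I)x^\tau\|\le\varepsilon\|b\|\qquad\text{for all }\tau\in\mathcal T. \tag{4}$$

The order of $A$ is unrestricted. We use two classes.

* $N(\mathcal T,\kappa,\varepsilon)$ is the least number of products that suffices on the class defined by $\operatorname{cond}(A+\tau I)\le\kappa$ for all $\tau\in\mathcal T$.
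* For $\mathcal T\subset[-1,1]$, $\kappa\ge1$ and $0\le\mu\le1$, $N_\mu(\mathcal T,\kappa,\varepsilon)$ is the corresponding number for the class

$$\|A\|\le1,\qquad \tfrac12\|A-A^{\mathrm T}\|\le\mu,\qquad\|(A+\tau I)^{-1}\|\le\kappa\quad(\tau\in\mathcal T). \tag{5}$$

## 4 The cost of several right-hand sides

As a tool we need a lower bound for $m$ systems $Wy_i=c_i$ with one symmetric matrix $W$. The $c_i$ may be far from orthogonal, so the bound is expressed in terms of

$$\operatorname{vol}(C)\equiv\det(C^{\mathrm T}C)^{1/2},\qquad C=[c_1,\dots,c_m].$$

The proof uses a randomly rotated matrix with eigenvalues of high multiplicity to reduce a general method to a polynomial one. This idea comes from Chewi et al. [2]; see also [4, 1].

For $\delta>0$ and $k>1$, let $\mathcal E\equiv\{\lambda\in\mathbb R:\delta\le|\lambda|\le k\delta\}$. The first lemma is a form of the Bernstein–Walsh inequality.

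**Lemma 4.1** *There is a probability measure $\omega$ on $\mathcal E$ such that every real polynomial $f$ of degree at most $T$ with $f(0)\ne0$ satisfies*

$$\ln|f(0)|\le\frac T{k-1}+\int\ln|f|\,d\omega.$$

*Proof.* The function

$$s(\zeta)=\delta^2\Big(\frac{k^2+1}2-\frac{k^2-1}4(\zeta+\zeta^{-1})\Big)$$

maps the unit circle onto $[\delta^2,k^2\delta^2]$ and vanishes at $\zeta_0=(k-1)/(k+1)$. Let $\omega$ be the distribution of $\pm\sqrt{s(\zeta)}$, where both signs are equally likely and $\zeta$ is distributed on the circle according to the Poisson kernel at $\zeta_0$.

Write $f(\lambda)f(-\lambda)=g(\lambda^2)$, with $\deg g\le T$. Then $\zeta^Tg(s(\zeta))$ is a polynomial in $\zeta$, and the logarithm of its modulus is subharmonic. Hence

$$T\ln\zeta_0+2\ln|f(0)|\le2\int\ln|f|\,d\omega.$$

Finally, $-\ln\zeta_0\le2/(k-1)$. □

Next we consider polynomials in $\lambda$ with values in $\mathbb R^m$.

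**Lemma 4.2** *Let $V_0$ be the space of constant vectors, and let $V_j=V_{j-1}+\operatorname{span}\{\lambda p_j\}$ with $p_j\in V_{j-1}$. Then the elements of $V_j$ have degree at most $j$, and so does the determinant of any $m$ of them.*

*Proof.* We use induction on $j$; only the determinant needs an argument. Write its columns as $a_i+\gamma_i\lambda p_j$, with $a_i\in V_{j-1}$ and $\gamma_i\in\mathbb R$, and expand. Terms in which $p_j$ occurs twice vanish. Each remaining term is a determinant of elements of $V_{j-1}$, multiplied by $1$ or by $\gamma_i\lambda$. □

**Proposition 4.1** *Let $C$ have $m$ independent columns $c_i$, extended with zeros to length $n$. Suppose that, for all large $n$ and all symmetric $W$ of order $n$ with spectrum in $\mathcal E$, a method uses at most $N$ products with $W$ and returns, with probability at least $1/2$, vectors $y_i$ such that $\|c_i-Wy_i\|\le\varepsilon'$ for all $i$. Then*

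$$N+m\ge(k-1)\big(\ln\operatorname{vol}(C)-m\ln\varepsilon'\big).$$

*Proof.* Put $T=N+m$. By Carathéodory's theorem there are nodes $\lambda_1,\dots,\lambda_s\in\mathcal E$ and weights $\omega_l>0$ that reproduce the $\omega$-integrals of all polynomials of degree at most $2T$. Let $W_0=\operatorname{diag}(\lambda_l)$, and let $w$ be the unit vector with components $\sqrt{\omega_l}$.

For a large integer $d$ take $n=sd$ and $\widehat W=W_0\otimes I_d$. Choose an $m\times m$ matrix $R$ with $R^{\mathrm T}R=C^{\mathrm T}C$. The vectors $\hat c_i=\sum_jR_{ji}\,w\otimes e_j$ have the same inner products as the $c_i$. Let $U$ be uniformly distributed among the orthogonal matrices with $Uc_i=\hat c_i$ for all $i$, and apply the method to $W=U^{\mathrm T}\widehat WU$.

Let $v_1,\dots,v_N$ be the vectors that the method multiplies, supplemented with zero vectors if it stops early. Put $v_{N+i}=y_i$ and

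$$S_j=\operatorname{span}\{c_1,\dots,c_m,v_1,Wv_1,\dots,v_j,Wv_j\}.$$

We expose the random numbers of the method first, and then expose $U$ gradually. In step $j$ the vector $v_j$ is known. We expose $Uv_j$ and then $Wv_j=U^{\mathrm T}(\widehat WUv_j)$. Each exposure reveals the image of a known vector under $U$ or $U^{\mathrm T}$. By orthogonal invariance, the conditional distribution of $U$ after step $j$ is therefore uniform among the orthogonal matrices with the exposed restriction to $S_j$.

In particular, if $v_j$ has a nonzero component orthogonal to $S_{j-1}$, the image of that component has a uniformly distributed direction in $(US_{j-1})^\perp$. We may draw this direction by projecting a new Gaussian vector onto that subspace. Thus there are independent standard Gaussian vectors $g_1,\dots,g_T$ with

$$Uv_j\in US_{j-1}+\operatorname{span}\{g_j\}. \tag{6}$$

Split each $g_j$ into $s$ blocks of length $d$. Let $\Pi$ be the orthogonal projector in $\mathbb R^d$ onto the orthogonal complement of these $sT$ blocks. Then $P=I_s\otimes\Pi$ commutes with $\widehat W$ and annihilates every $g_j$. For a vector polynomial $p$ with components $p^{(i)}$, define

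$$\Psi(p)=\sum_{i=1}^m p^{(i)}(W_0)w\otimes\Pi e_i.$$

We have $\Psi(\lambda p)=\widehat W\Psi(p)$ and $PUc_i=\Psi(Re_i)$.

Suppose that $PUS_{j-1}\subset\Psi(V_{j-1})$, as is the case for $j=1$. By (6), $PUv_j=\Psi(p_j)$ for some $p_j\in V_{j-1}$, and then $PUWv_j=\Psi(\lambda p_j)$. Using this $p_j$ to define $V_j$, we obtain $PUS_j\subset\Psi(V_j)$. It follows that the polynomials $r_i=Re_i-\lambda p_{N+i}$ belong to $V_T$ and satisfy

$$\Psi(r_i)=PU(c_i-Wy_i).$$

Let $\xi=\sum_{i\le m}\|(I-\Pi)e_i\|^2$. For $p\in V_T$,

$$\|\Psi(p)\|^2=\sum_l\omega_l\Big\|\Pi\sum_ip^{(i)}(\lambda_l)e_i\Big\|^2\ge(1-\xi)\int\|p\|^2d\omega.$$

The expectation of $\xi$ is $msT/d$. So $\xi\le\xi_d\equiv4msT/d$ with probability at least $3/4$, and there is an outcome in which this holds and the method succeeds. For that outcome, $\int\|r_i\|^2d\omega\le\varepsilon'^2/(1-\xi_d)$ for all $i$.

By Lemma 4.2, $f=\det[r_1,\dots,r_m]$ has degree at most $T$. Moreover, $|f(0)|=|\det R|=\operatorname{vol}(C)$. Lemma 4.1 and the inequalities of Hadamard and Jensen give

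$$\ln\operatorname{vol}(C)\le\frac T{k-1}+\frac12\sum_i\ln\int\|r_i\|^2d\omega\le\frac T{k-1}+m\ln\frac{\varepsilon'}{\sqrt{1-\xi_d}}.$$

Now let $d\to\infty$. □

## 5 The construction of a hard family

Proposition 4.1 concerns one matrix and $m$ right-hand sides, whereas (1) has $m$ matrices and one right-hand side. It would not be enough to generate a different right-hand side for each shift. As Osborn [14] observed, systems with distinct shifts and distinct right-hand sides can be transformed back into a family with a common right-hand side. We therefore need two parts: one that separates the shifts and one that cancels them.

In this section we fix $D$, $\delta$, $\rho>0$ and $\eta$ such that

$$\mathcal T\subset[0,D],\qquad\delta\le D,\qquad\tau_{i+1}-\tau_i\ge\delta/\rho,\qquad0<\eta\le\tfrac16, \tag{7}$$

and we write $\nu\equiv D/\eta$.

### 5.1 The part that cancels the shifts

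Let $J$ be the lower bidiagonal matrix of order $2m$ with diagonal

$$-\tau_1,\dots,-\tau_m,-\tau_1,\dots,-\tau_m$$

and with all subdiagonal elements equal to $\nu$. For $\theta\in\{0,1\}$ and a square matrix $W$, put

$$G_\theta(W)\equiv J\otimes I+uv^{\mathrm T}\otimes W,\qquad u=e_1+\theta e_{2m},\quad v=e_{2m}+\theta e_1.$$

For $\theta=0$ this is a block companion matrix in a Newton basis; this choice will give the exact constant. For $\theta=1$ the term that contains $W$ is symmetric whenever $W$ is.

**Lemma 5.1** *For each $\tau\in\mathcal T$ there is a vector $\ell$, independent of $\theta$ and $W$, with $\ell_1=1$ and $\|\ell\|^2\le(1-\eta^2)^{-1}$, such that*

$$(G_\theta(W)+\tau I)x=f\quad\Longrightarrow\quad W(v^{\mathrm T}\otimes I)x=(\ell^{\mathrm T}\otimes I)f. \tag{8}$$

*If $\|W^{-1}\|\le1/\delta$, then $\|(G_\theta(W)+\tau I)^{-1}\|\le1/((1-\eta)^2\delta)$.*

*Proof.* Let $\tau=\tau_i$. The diagonal elements $d_j$ of $J_\tau=J+\tau I$ satisfy $|d_j|\le\eta\nu$ and $d_i=d_{m+i}=0$. Define $\ell$ and $r$ by

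$$\ell_1=1,\quad\ell_{j+1}=-d_j\ell_j/\nu,\qquad r_{2m}=1,\quad r_{j-1}=-d_jr_j/\nu.$$

Then $\ell_j=0$ for $j>i$ and $r_j=0$ for $j<m+i$. Consequently

$$\ell^{\mathrm T}J_\tau=0,\qquad J_\tau r=0,\qquad\ell^{\mathrm T}u=v^{\mathrm T}r=1,$$

and both vectors have squared norm at most $(1-\eta^2)^{-1}$. Multiplying the system by $\ell^{\mathrm T}\otimes I$ proves (8).

Let $y=(v^{\mathrm T}\otimes I)x$ and $x'=x-r\otimes x_{2m}$, where $x_{2m}$ is the last block of $x$. By (8) and the relations above,

$$(J_\tau\otimes I)x'=((I-u\ell^{\mathrm T})\otimes I)f,\qquad x=r\otimes y+((I-rv^{\mathrm T})\otimes I)x'.$$

The last block of $x'$ is zero. Deleting the first row and the last column of $J_\tau$ leaves a bidiagonal matrix with diagonal $\nu$, whose smallest singular value is at least $(1-\eta)\nu$.

A projector other than $0$ and $I$ has the same norm as its complement. So $I-u\ell^{\mathrm T}$ and $I-rv^{\mathrm T}$ have squared norm at most $2/(1-\eta^2)$. Since $\|y\|\le\|\ell\|\|f\|/\delta$ and $\nu\ge\delta/\eta$, we find

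$$\|x\|\le\frac{\|f\|}{(1-\eta^2)\delta}\Big(1+\frac{2\eta}{1-\eta}\Big)=\frac{\|f\|}{(1-\eta)^2\delta}.\qquad\square$$

The essential point in (8) is that the reduced system has exactly the matrix $W$, whichever shift in $\mathcal T$ is used.

### 5.2 The part that separates the shifts

Identify $\mathbb R^{2m}$ with $\mathbb C^m$. Let $\Lambda$ be the real matrix of order $2m$ that represents $\operatorname{diag}(\mathrm i\delta-\tau_j)$, and let $\vec1$ represent $(1,\dots,1)\in\mathbb C^m$. Clearly $\|(\Lambda+\tau I)^{-1}\|\le1/\delta$ for real $\tau$. Put

$$h_i\equiv\delta(\Lambda+\tau_iI)^{-1}\vec1\in\mathbb R^{2m},\qquad\chi\equiv\sqrt{1+\pi\rho}.$$

**Lemma 5.2** *We have $\|h_i\|\le\chi$ and $\operatorname{vol}[h_1,\dots,h_m]\ge e^{-\pi\rho m}$.*

*Proof.* The complex components of $h_i$ are $Z_{ji}=\delta/(\tau_i-\tau_j+\mathrm i\delta)$, and $|\tau_i-\tau_j|\ge|i-j|\delta/\rho$. Hence

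$$\|h_i\|^2\le1+2\int_0^\infty\frac{\rho^2}{x^2+\rho^2}\,dx=\chi^2.$$

By Cauchy's determinant formula,

$$-\ln|\det Z|=\sum_{i<j}\ln\Big(1+\frac{\delta^2}{(\tau_i-\tau_j)^2}\Big)\le m\int_0^\infty\ln\Big(1+\frac{\rho^2}{x^2}\Big)dx=\pi\rho m.$$

The real Gram matrix of the $h_i$ is the average of $Z^*Z$ and its complex conjugate. Since $\ln\det$ is concave on positive definite matrices, its determinant is at least $|\det Z|^2$. □

### 5.3 Coupling the parts

Let $W$ be symmetric of order $n\ge2m$ with spectrum in $\mathcal E$. Let $Q$ consist of the first $2m$ columns of $I_n$. We define

$$A\equiv\begin{bmatrix}G_0(\delta)&0&0\\-\frac{\eta\delta}\chi\,\vec1\,e_{2m}^{\mathrm T}&\Lambda&0\\0&-\eta\delta\,e_1\otimes Q&G_\theta(W)\end{bmatrix},\qquad b\equiv\begin{bmatrix}e_1\\0\\0\end{bmatrix}. \tag{9}$$

In the first block, $\delta$ is regarded as a $1\times1$ matrix. This block amplifies the right-hand side by $1/\delta$ at every shift, which permits the weak couplings below the diagonal.

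**Lemma 5.3** *Write $A=F+\operatorname{diag}(0,0,uv^{\mathrm T}\otimes W)$. Then $F$ does not depend on $W$, and for all $\tau\in\mathcal T$,*

$$\|F\|+\tau\le\frac{2D}\eta,\qquad\|(A+\tau I)^{-1}\|\le\frac1{(1-3\eta)\delta}.$$

*Proof.* The diagonal blocks of $F$ have norm at most $\nu+D$. By (7), $m\le1+\rho D/\delta\le\chi^2D/\delta$, so both off-diagonal blocks have norm at most $\eta D$. They lie in different block rows and block columns. Thus $\|F\|+\tau\le\nu+(2+\eta)D\le2\nu$.

Write $A+\tau I=M(I-X)$, where $M$ is the block diagonal part. Lemma 5.1 gives $\|M^{-1}\|\le1/((1-\eta)^2\delta)$. For $\tau=\tau_i$, the two nonzero blocks of $X$ are

$$\frac\eta\chi\,h_ie_{2m}^{\mathrm T}\qquad\text{and}\qquad\eta\delta\,(G_\theta(W)+\tau I)^{-1}(e_1\otimes Q).$$

Hence $\|X\|\le\eta/(1-\eta)^2$, and $\|(A+\tau I)^{-1}\|\le1/\big(((1-\eta)^2-\eta)\delta\big)$. □

**Proposition 5.1** *Assume (7), and fix $\theta$ and $k>1$. If a method solves (1) with at most $N$ products for all matrices (9), then*

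$$N\ge m(k-1)\Big(\ln\frac{\eta^2}{2\varepsilon}-5\rho\Big)-m.$$

*Proof.* Since $uv^{\mathrm T}$ has rank one, a product with $A$ or $A^{\mathrm T}$ can be formed with one product with $W$.

Suppose that $(A+\tau_iI)x=b-f$ with $\|f\|\le\varepsilon$. Partition $x=(x_0,x_1,x_2)$ and $f=(f_0,f_1,f_2)$ as in (9), and put $y_i=(v^{\mathrm T}\otimes I)x_2$. Using (8) in the first and last block rows, we obtain

$$\begin{aligned}\delta\,e_{2m}^{\mathrm T}x_0&=1-\ell^{\mathrm T}f_0,\\ \delta x_1&=\frac\eta\chi(1-\ell^{\mathrm T}f_0)h_i-\delta(\Lambda+\tau_iI)^{-1}f_1,\\ Wy_i&=\eta\delta\,Qx_1-(\ell^{\mathrm T}\otimes I)f_2.\end{aligned}$$

With $c_i\equiv(\eta^2/\chi)Qh_i$ this gives

$$c_i-Wy_i=(\ell^{\mathrm T}f_0)c_i+\eta\delta\,Q(\Lambda+\tau_iI)^{-1}f_1+(\ell^{\mathrm T}\otimes I)f_2.$$

The right-hand side has norm at most $(\eta^2\|\ell\|+\eta+\|\ell\|)\varepsilon\le2\varepsilon$.

We therefore have a method as in Proposition 4.1, with $\varepsilon'=2\varepsilon$. By Lemma 5.2 and $\chi\le e^{\pi\rho/2}$, its right-hand sides satisfy $\operatorname{vol}(C)\ge(\eta^2e^{-5\rho})^m$. □

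## 6 The cost of the shifted systems

It remains to choose the parameters. For $m\ge2$, define the *spread* of the shifts as

$$\Delta\equiv\frac{\tau_m-\tau_1}{\min_i(\tau_{i+1}-\tau_i)}.$$

Equally spaced shifts have $\Delta=m-1$.

**Theorem 6.1** *Let $\mathcal T$ be any set of $m\ge2$ real shifts. For $0<\eta\le1/10$ and $\kappa\ge2/\eta^2$,*

$$(1-6\eta)\,m\kappa\Big(\ln\frac{\eta^2}{2\varepsilon}-\frac{10\Delta}{\eta^2\kappa}\Big)-m\ \le\ N(\mathcal T,\kappa,\varepsilon)\ \le\ m\Big(\kappa\ln\frac2\varepsilon+2\Big).$$

*In particular, if $\kappa\to\infty$, $\varepsilon\to0$ and $\Delta=o(\kappa L)$, then*

$$N(\mathcal T,\kappa,\varepsilon)=(1+o(1))\,m\kappa L.$$

*The set $\mathcal T$ may be fixed or may vary with $\kappa$ and $\varepsilon$.*

*Proof.* The upper bound is Proposition 2.1, applied $m$ times.

For the lower bound we absorb $\tau_1I$ into $A$, so that $\tau_1=0$. Take

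$$\theta=0,\quad D=\tau_m,\quad k=(1-5\eta)\kappa,\quad\delta=\frac D{\eta^2k},\quad\rho=\frac{2\Delta}{\eta^2\kappa}.$$

Since $k\ge\kappa/2\ge\eta^{-2}$, the conditions (7) hold. Lemma 5.3 gives

$$\|A+\tau I\|\le k\delta+2D/\eta=(1+2\eta)k\delta,\qquad\operatorname{cond}(A+\tau I)\le\frac{1+2\eta}{1-3\eta}\,k\le\kappa.$$

So the matrices (9) belong to the class. The asserted lower bound is trivial if its bracket is negative. Otherwise it follows from Proposition 5.1 and $k-1\ge(1-6\eta)\kappa$.

For the last statement, divide by $m\kappa L$, pass to the limit with $\eta$ fixed, and then let $\eta\to0$. □

For $\sigma=0$, the relative energy norm error in (3) is the relative residual in (1). The other outer shifts require no further products, by Proposition 2.1. This settles the question from the introduction.

**Corollary 6.1** *Consider (3) for all $\tau\in\mathcal T$ and all $\sigma$ in a finite subset of $[0,\infty)$ that contains $0$, with relative tolerance $\varepsilon$ in the energy norm. Under the assumptions of Theorem 6.1, the worst-case number of products obeys the same two bounds. In the limit described there, one run of [5, Algorithm 2] for each inner shift, in exact arithmetic, is optimal up to a factor $1+o(1)$.*

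## 7 Nearly symmetric matrices

We now turn to the class (5). All constants implied by $O(\cdot)$ in this section are absolute.

Suppose that a polynomial $q$ vanishes at $-\tau$ for several shifts $\tau$, and write $q(z)=(z+\tau)q_\tau(z)$. For any vector $y$, the approximations $q_\tau(A)y$ then have the common residual $b-q(A)y$. Osborn [14] uses this identity with $q(z)=\prod(z+\tau)$ to construct initial guesses. We want to apply CGLS to $q(A)y=b$. The product of linear factors can be very ill conditioned, so we will use a polynomial of higher degree.

### 7.1 A well-conditioned polynomial with prescribed zeros

We need the following result.

**Proposition 7.1 (Crouzeix and Palencia [3])** *If a rational function $f$ has no poles in the numerical range of $A$, then $\|f(A)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on that set.*

The polynomial $q$ will be assembled from translates of one localized polynomial.

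**Lemma 7.1** *There are constants $c_0\in(0,\frac12]$ and $c_1>0$ with the following property. For every $R\ge1$ there is a complex polynomial $t$ of degree $O(R)$ with $t(0)=1$ such that, for $|\zeta|\le R$,*

$$\begin{aligned}|t(\zeta)|&=O\big((1+|\zeta|^2)^{-1}\big)&&\text{if }|\operatorname{Im}\zeta|\le1,\\|1-t(\zeta)|&\ge c_1\min\{1,|\zeta|\}&&\text{if }|\operatorname{Im}\zeta|\le c_0.\end{aligned}$$

*Proof.* The entire function $t_\infty(\zeta)=e^{\mathrm i\zeta}(\sin\zeta/\zeta)^2$ satisfies the first bound. Hence $1-t_\infty$ tends to $1$ at infinity in the strip $|\operatorname{Im}\zeta|\le1$ and has finitely many zeros there. Its only real zero is a simple zero at the origin. So $t_\infty$ satisfies the second bound on a narrower strip, with a constant that we call $2c_1$.

The function $t_\infty$ is an average of the functions $e^{\mathrm ix\zeta}$ with $x\in[-1,3]$. Its $j$-th Taylor coefficient therefore has modulus at most $3^j/j!$. If $t$ is its Taylor polynomial of degree $d\ge6eR$, then for $|\zeta|\le R$,

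$$|t(\zeta)-t_\infty(\zeta)|\le\frac{|\zeta|}R\sum_{j>d}\Big(\frac{3eR}j\Big)^j\le2^{-d}\frac{|\zeta|}R. \tag{10}$$

Choose such a $d=O(R)$ with $2^{-d}\le c_1R^{-2}$. The error is then at most $c_1\min\{|\zeta|,R^{-2}\}$, which gives both bounds. □

**Lemma 7.2** *There is a constant $K\ge2$ with the following property. Let $\max\{\mu/c_0,1/\kappa\}\le\beta\le1$, and let the shifts in $\mathcal T\subset[-1,1]$ be at least $K\beta$ apart. Then there is a complex polynomial $q$ of degree $O(1/\beta)$, depending only on $\mathcal T$ and $\beta$, such that $q(-\tau)=0$ for all $\tau\in\mathcal T$ and*

$$\operatorname{cond}(q(A))=O(\beta\kappa)$$

*for every $A$ that satisfies (5).*

*Proof.* Let

$$\Omega=\{z:|\operatorname{Re}z|\le2,\ |\operatorname{Im}z|\le\beta\},\qquad\Omega_0=\{z\in\Omega:|\operatorname{Im}z|\le c_0\beta\}.$$

The numerical range of $A$ lies in $\Omega_0$. Apply Lemma 7.1 with $R=4/\beta$ and put $t_j(z)=t((z+\tau_j)/\beta)$.

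For $z\in\Omega$, let $-\tau_i$ be a nearest point of $-\mathcal T$, and put $\zeta=(z+\tau_i)/\beta$. Then $|z+\tau_j|\ge|i-j|K\beta/2$, so that

$$\sum_{j\ne i}|t_j(z)|=O(K^{-2}). \tag{11}$$

In particular, the matrix with elements $t_j(-\tau_i)$ is $I+O(K^{-2})$ in the maximum row sum norm. For large $K$ we can therefore choose $a_j=1+O(K^{-2})$ such that

$$q\equiv1-\sum_ja_jt_j$$

vanishes on $-\mathcal T$.

By (11), $q(z)-(1-t(\zeta))=O(K^{-2})$ at all points of $\Omega$ to which $-\tau_i$ is nearest. These points include the disc $|\zeta|\le1$, and the difference vanishes at its center. The Schwarz lemma improves the bound to $O(K^{-2})\min\{1,|\zeta|\}$. Fixing $K$ large enough, we get

$$\tfrac12c_1\min\{1,|\zeta|\}\le|q(z)|=O(1)\qquad(z\in\Omega_0). \tag{12}$$

Proposition 7.1 now gives $\|q(A)\|=O(1)$.

By (12), the only poles of $1/q$ in $\Omega_0$ are simple poles at the points $-\tau_j$, with residues $\gamma_j=O(\beta)$. Define

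$$\varphi_j(z)=\frac{\mathrm i\beta}{z+\tau_j+\mathrm i\beta},\qquad\psi(z)=\frac1{q(z)}-\sum_j\frac{\gamma_j\,\varphi_j(z)^2}{z+\tau_j}.$$

The function $\psi$ has no poles in $\Omega_0$. The separation of the shifts implies that $\sum_j|\varphi_j|^2=O(1)$ on $\Omega_0$. Together with (12), this shows that $\psi=O(1)$ on $\Omega_0$ outside the discs $|z+\tau_j|<c_0\beta$. The maximum principle gives the same bound inside them. Thus $\|\psi(A)\|=O(1)$, and

$$q(A)^{-1}=\psi(A)+\sum_j\gamma_j\,\varphi_j(A)(A+\tau_jI)^{-1}\varphi_j(A). \tag{13}$$

Let $H=(A+A^{\mathrm T})/2$ and $H_j=H+(\tau_j+\mathrm i\beta)I$. We have $\|H_j^{-1}(A-H)\|\le\mu/\beta\le\frac12$ and

$$\varphi_j(A)=\big(I+H_j^{-1}(A-H)\big)^{-1}\varphi_j(H).$$

By the spectral theorem for $H$,

$$\sum_j\|\varphi_j(A)x\|^2\le4\sum_j\|\varphi_j(H)x\|^2=O(\|x\|^2).$$

The same argument, with $A^{\mathrm T}$ and $-\mathrm i\beta$, applies to $\varphi_j(A)^*$. If $S$ denotes the sum in (13), the Cauchy–Schwarz inequality yields

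$$|y^*Sx|\le O(\beta\kappa)\sum_j\|\varphi_j(A)^*y\|\,\|\varphi_j(A)x\|=O(\beta\kappa)\|x\|\|y\|.$$

Since $\beta\kappa\ge1$, it follows that $\|q(A)^{-1}\|=O(\beta\kappa)$. □

### 7.2 A multishift CGLS method for inner shifts

Lemma 7.2 leads to the following method.

> 1. Form the polynomial $q$ of Lemma 7.2.
> 2. Apply CGLS to $q(A)y=b$ until $\|b-q(A)y\|\le\varepsilon\|b\|$.
> 3. Compute $y,Ay,\dots,A^{\deg q-1}y$.
> 4. For each $\tau$, return $x^\tau=\operatorname{Re}\big(q_\tau(A)y\big)$, where $q_\tau(z)=q(z)/(z+\tau)$.

ALGORITHM 1. *A multishift CGLS method for (1) with separated shifts.*

Since $A$ and $b$ are real, each residual is the real part of $b-q(A)y$. So (4) holds.

For $\varepsilon\le\frac12$, step 2 takes $O(\beta\kappa L)$ products with $q(A)$ or its adjoint, by Proposition 2.1. Each of these takes $O(1/\beta)$ real products with $A$ or $A^{\mathrm T}$. Step 3 takes $O(1/\beta)=O(\kappa)$ products. The total is $O(\kappa L)$, regardless of the number of shifts.

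### 7.3 The attainable savings

Let $m_*\le m$ be the largest number of shifts in a closed interval of length $\mu+1/\kappa$.

**Theorem 7.1** *Let $\mathcal T\subset[-1,1]$ have $m$ elements, and let $\kappa\ge1$, $0\le\mu\le1$ and $\varepsilon\le10^{-3}$.*

*(a) We have $N_\mu(\mathcal T,\kappa,\varepsilon)=O\big(\min\{m_*,(1+\mu\kappa)L\}\,\kappa L\big)$.*

*(b) If $\mu\kappa\le1/100$, then $N_\mu(\mathcal T,\kappa,\varepsilon)=O(\kappa L)$.*

*(c) If $\mu\kappa\ge48$, $\mathcal T\subset[0,\mu/24]$ and the shifts are at least $100/(\kappa L)$ apart, then $N_\mu(\mathcal T,\kappa,\varepsilon)\ge m\kappa L/64$.*

*Consequently, for $\mu\kappa\ge48$, the maximum of $N_\mu$ over all sets of at most $m$ shifts in $[-1,1]$ lies between two absolute positive multiples of*

$$\min\{m,\mu\kappa L\}\,\kappa L.$$

*Proof.* (a) Let $\beta=\max\{\mu/c_0,1/\kappa\}$. If $\beta>1$, then $\mu>c_0$ and $m=O(m_*)$, and we use separate CGLS runs. Otherwise, a closed interval of length $K\beta$ contains at most $M=O(m_*)$ shifts. Taking every $M$-th shift divides $\mathcal T$ into at most $M$ sets to which Algorithm 1 applies. In both cases the cost is $O(m_*\kappa L)$.

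For the other bound, divide the real line into half-open cells of length $1/(4\kappa)$, and put $r=\lceil\log_2(2/\varepsilon)\rceil$. If a cell contains more than $r$ shifts, replace them by $r$ equally spaced nodes $\tau'_1,\dots,\tau'_r$ that run from the smallest of them to the largest. The matrices $R_j=(A+\tau'_jI)^{-1}$ have norm at most $2\kappa$.

The new set has at most $r$ points in each cell. By the bound just proved, we can solve its systems to tolerance $\varepsilon'=6^{-r}\varepsilon/4$ with $O((1+\mu\kappa)L\cdot\kappa L)$ products. Let $x_j$ be the approximation at $\tau'_j$ and $f_j$ its residual.

For a replaced shift $\tau$, put $x^\tau=\sum_jl_j(\tau)x_j$, where the $l_j$ are the Lagrange polynomials for the nodes in its cell. Then

$$b-(A+\tau I)x^\tau=\prod_j\big((\tau'_j-\tau)R_j\big)\,b+\sum_jl_j(\tau)(A+\tau I)R_jf_j. \tag{14}$$

Here we used the identity

$$1-(z+\tau)\sum_j\frac{l_j(\tau)}{z+\tau'_j}=\prod_j\frac{\tau'_j-\tau}{z+\tau'_j}.$$

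Its two sides have degree at most $r$ in $\tau$, and they agree at the nodes and at $\tau=-z$.

The first term in (14) has norm at most $2^{-r}\|b\|\le\varepsilon\|b\|/2$. So has the second, because $\|(A+\tau I)R_j\|\le2$ and

$$\sum_j|l_j(\tau)|\le\sum_j\frac{(r-1)^{r-1}}{(j-1)!\,(r-j)!}\le(2e)^{r-1}\le6^r,$$

once we note that these estimates bound it by $2\cdot6^r\varepsilon'\|b\|=\varepsilon\|b\|/2$. Hence (4) holds.

(b) Let $X=8\kappa(A+\tau I)$ and $Y=8\kappa(H+\tau I)$, with $H=(A+A^{\mathrm T})/2$. Then $\|X-Y\|\le0.08$. The eigenvalues of $Y$ have modulus at least $4$, so $\|t_\infty(Y)\|\le1/16$. Since $Y$ is symmetric, the perturbation series for the exponential gives

$$\|e^{\mathrm ixX}-e^{\mathrm ixY}\|\le e^{|x|\|X-Y\|}-1\le0.28\qquad(|x|\le3).$$

Averaging over $x$ shows that $\|t_\infty(X)\|\le0.35$.

Take $t$ from Lemma 7.1 with $R=16\kappa\ge\|X\|$. The series estimate (10) also holds for $X$, and so $\|t(X)\|\le\frac12$. As $t(0)=1$, the vector $t(X)^jb$ is the residual of an approximation from the complex Krylov subspace of $A$ and $b$ of dimension at most $j\deg t$. Choose $j=\lceil\log_2(1/\varepsilon)\rceil$ and take real parts. One Krylov subspace of dimension $O(\kappa L)$ then serves all shifts.

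(c) Use (9) with

$$\theta=1,\quad\eta=\tfrac16,\quad D=\frac\mu{24},\quad\delta=\frac2\kappa,\quad k=\frac\kappa8,\quad\rho=\frac L{50}.$$

The conditions (7) hold, and $k\ge6$. The term $uv^{\mathrm T}\otimes W$ is symmetric and has norm at most $2k\delta=\frac12$. Lemma 5.3 gives $\|F\|\le\mu/2$ and $\|(A+\tau I)^{-1}\|\le\kappa$. So $A$ satisfies (5).

For $\varepsilon\le10^{-3}$ we have $0.9L-\ln72\ge L/4$. Proposition 5.1 therefore yields

$$N_\mu\ge m\big((k-1)L/4-1\big)\ge mkL/8=m\kappa L/64.$$

Finally, the interval in (c) has room for $1+\lfloor\mu\kappa L/2400\rfloor$ shifts at the required distance. Together with (a), this proves the last assertion. □

## 8 Summary and outlook

We have determined how far the sharing of products in the multishift CGLS method extends to shifts of the matrix itself. For general matrices and shifts of spread $o(\kappa L)$, each inner shift asymptotically costs a full CGLS run in the worst case, while the outer shifts cost nothing extra.

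For the normalized class (5), the possible saving is governed by $\mu\kappa$. If this number is at most $1/100$, all shifts together cost $O(\kappa L)$ products. If it is at least $48$, the worst-case cost grows in proportion to the number of shifts until that number is of the order $\mu\kappa L$, and then it stops growing. We have not located the transition between these two constants.

The lower bounds concern the worst case over matrices of large order. They leave room for the good performance of multishift methods on particular matrices. They already hold in exact arithmetic, so no improvement in the treatment of rounding errors can remove them. The upper bounds assume exact arithmetic. Whether Algorithm 1 can be implemented so that it is as accurate as separate CGLS runs is the analogue, for (1), of the question studied in [5].
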